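\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}
\title{An Elementary Proof of the Vector Sklar Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of all four parts of the vector Sklar theorem
of Fan and Henry. As in their statement, the multivariate marginals are
arbitrary, except in the part on uniqueness, where they are absolutely
continuous. An explicit vector copula reproduces the probability of every cube
of a grid, and any limit point of these copulas, as the mesh goes to zero, is
the one required. The argument uses the law of total probability, Helly's
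selection theorem and textbook properties of convex functions. It needs
neither the Vorob'ev--Kellerer theorem on overlapping marginals, nor a gluing
lemma, nor regular conditional distributions.
\end{abstract}

\maketitle

\section{Introduction}

According to \emph{Sklar's Theorem}, due to \citet{Sklar}, every distribution
on~$\mathbb R^K$ is the distribution of a vector
\begin{equation}\label{eq:rep}
\big(Q_1(U_1),\ldots,Q_K(U_K)\big),
\end{equation}
where the~$Q_k$ are its marginal quantile functions and the~$U_k$ are suitably
dependent uniform random variables. The joint distribution of the~$U_k$ is a
copula. \citet{FH} extend this result to non-overlapping multivariate
marginals. In their \emph{vector Sklar theorem}, each~$U_k$ is uniform on a
cube, and each~$Q_k$ is the gradient of a convex function.

The difficult part of the theorem is the existence of the vector copula when
the maps~$Q_k$ cannot be inverted. \citet{FH} obtain it from a general result
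of \citet{Vorobev} and \citet{Kellerer}, by which consistent marginals on a
decomposable family of index sets admit a joint distribution. One can shorten
this route by drawing each~$U_k$ from a regular conditional distribution given
the value of~$Q_k(U_k)$, which amounts to~$K$ applications of the gluing
lemma. In either case, the construction takes place inside the theorem that is
quoted.

The purpose of this paper is to carry out the construction directly. First, I
round the random vector to a grid. The rounded vector is discrete, so that one
only conditions on events of positive probability, and a vector copula can be
written down in one line. Second, I let the mesh go to zero. The maps~$Q_k$
and the uniform marginals stay fixed throughout, so the continuous mapping
theorem identifies the limit. Third, I read the four parts of the theorem off
representation~(\ref{eq:rep}). No use is made of the Radon--Nikodym theorem,
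conditional expectations or disintegration, nor of the classical Sklar
theorem.

\subsection*{Related literature}

The closest work is \citet{FH}, where Theorem~\ref{thm:Sklar} below is stated
and proved. They also note that, with two marginals, a theorem of Ionescu
Tulcea can replace that of Vorob'ev and Kellerer. Once existence is known, my
derivation of Parts~(2) and~(3) is essentially theirs. \citet{Sun} restate the
theorem for absolutely continuous marginals, and prove the converse part by
the push-forward argument that is also used here. For univariate marginals,
there is a very short proof based on the distributional transform, see
\citet{MS} and \citet{Rusch}. Example~\ref{ex:rays} shows that its literal
multivariate analogue fails.

The tools I use are known. Approximation followed by a passage to the limit
underlies the proofs of Sklar's Theorem for univariate marginals in
\citet{CT}, \citet{DFS12,DFS13}, \citet{Faugeras} and \citet{BDS}. The
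approximation chosen here is a relative of checkerboard copulas, for which see
\citet{MT}. More precisely, it is the block approximation of \citet{CDPS},
pulled back through the vector quantiles, and the first two parts of
Proposition~\ref{prop:grid} adapt their computations. They use it to
regularize a given coupling, whereas here it produces a coupling not yet known
to exist. Nor do I claim the general idea of gluing distributions by way of
discrete approximations, which I recall in connection with Lemma~A1 of
\citet{BP}. The contribution is to combine these ideas into a complete and
elementary proof of the vector Sklar theorem.

\subsection*{Notation and conventions}

Fix positive integers~$d_1,\ldots,d_K$ with sum~$d$. Write~$\mu_k$ for
Lebesgue measure on~$\mathcal U_k:=[0,1]^{d_k}$, and~$\mu$ for Lebesgue
measure on the product~$[0,1]^d$ of these cubes. Throughout,~$P$ is a
probability distribution
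on~$\mathbb R^d=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_K}$, and~$P_k$
is its marginal on~$\mathbb R^{d_k}$. The image of a measure~$\nu$ under a
map~$g$ is~$g\#\nu$. If~$\nu(S)>0$, then~$\nu(B\mid S):=\nu(B\cap S)/\nu(S)$.
The symbol~$\Rightarrow$ stands for weak convergence.

A convex function~$\psi$ on a cube is set to~$+\infty$ outside the cube. Its
conjugate is~$\psi^\ast(y):=\sup_u\{u^\top y-\psi(u)\}$, and~$\partial$ is the
subdifferential. The set~$\partial\psi^\ast(A)$ is the union of the
sets~$\partial\psi^\ast(y)$ over~$y\in A$, and~$\nabla\psi(B)$ is the set of
gradients at those points of~$B$ where~$\psi$ is differentiable. Such images
are not a priori Borel sets, so measures are understood to be completed. The
proof shows that each set to be measured agrees with a Borel set outside a
null set.

\subsection*{Organization of the paper}

Section~\ref{sec:VC} states the theorem. Section~\ref{sec:grid} presents the
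construction. Appendix~\ref{app:prelim} lists the textbook facts that are
used, and Appendix~\ref{app:proofs} contains the proofs.

\section{Vector Copulas and Vector Sklar Theorem}\label{sec:VC}

\subsection{Vector quantiles and vector copulas}

The first definition below follows \citet{CGHH}, and the second is that of
\citet{FH}.

\begin{definition}[Vector quantiles]
Let~$\psi_k:\mathcal U_k\to\mathbb R\cup\{+\infty\}$ be a convex function,
differentiable $\mu_k$-almost everywhere, with~$\nabla\psi_k\#\mu_k=P_k$.
Then~$Q_k:=\nabla\psi_k$ is the \emph{vector quantile} of~$P_k$.
\end{definition}

By \citet{McCann}, every distribution has a vector quantile, which is unique
up to a null set. The theorem takes the functions~$\psi_k$ as given, so this
result plays no role in the proof.

\begin{definition}[Vector copulas]
A \emph{vector copula} is a probability distribution~$P_C$ on~$[0,1]^d$ whose
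marginal on~$\mathcal U_k$ is~$\mu_k$ for every~$k\leq K$. It is identified
with its distribution function~$C$.
\end{definition}

Let~$D_k$ be the set where~$\psi_k$ is differentiable, and define
\[
Q(u):=\big(Q_1(u_1),\ldots,Q_K(u_K)\big)
\quad\text{for }u\in D:=D_1\times\cdots\times D_K.
\]
Since~$\mu_k(D_k)=1$ for each~$k$, every vector copula gives probability one
to~$D$.

\subsection{Vector Sklar Theorem}

The following is Theorem~1 of \citet{FH}.\footnote{Numbering refers to the
arXiv version of April 2021. Part~(3) there also asks that the support of
each~$P_k$ lie in a convex set. That condition is not needed.}

\begin{theorem}[Vector Sklar Theorem]\label{thm:Sklar}
Let~$P$ be an arbitrary distribution
on~$\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_K}$, and
let~$\nabla\psi_k$ be the vector quantile of its marginal~$P_k$, $k\leq K$.
There is a vector copula~$C$ with properties~(1)--(3), and the converse~(4)
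holds.
\begin{enumerate}
\item Some random vector~$(Y,U)$ in~$\mathbb R^d\times[0,1]^d$
satisfies~$Y\sim P$, $U\sim P_C$
and~$(U_k,Y_k)\sim(\mathrm{Id},\nabla\psi_k)\#\mu_k$ for all~$k\leq K$.

\item For all Borel sets~$A_k\subseteq\mathbb R^{d_k}$, $k\leq K$,
\begin{equation}\label{eq:Sklar}
P(A_1\times\cdots\times A_K)
=P_C\big(\partial\psi_1^\ast(A_1)\times\cdots\times
\partial\psi_K^\ast(A_K)\big).
\end{equation}

\item If every~$P_k$ is absolutely continuous, then~$C$, and no other vector
copula, satisfies
\begin{equation}\label{eq:inverse}
P_C(B_1\times\cdots\times B_K)
=P\big(\nabla\psi_1(B_1)\times\cdots\times\nabla\psi_K(B_K)\big)
\end{equation}
for all Borel sets~$B_k\subseteq\mathcal U_k$, $k\leq K$.

\item Given any vector copula~$C$ and any distributions~$P_1,\ldots,P_K$ with
vector quantiles~$\nabla\psi_1,\ldots,\nabla\psi_K$, the right-hand side
of~(\ref{eq:Sklar}) determines a distribution on~$\mathbb R^d$ whose marginals
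are~$P_1,\ldots,P_K$.
\end{enumerate}
\end{theorem}

Parts~(1) and~(2) are two ways of writing the single equation
\begin{equation}\label{eq:main}
Q\#P_C=P.
\end{equation}
Part~(3) solves it for~$P_C$ when~$Q$ can be inverted, and Part~(4) reads it
as a definition of~$P$. The task is therefore to find a vector copula that
satisfies~(\ref{eq:main}).

\section{Grid Vector Copulas}\label{sec:grid}

Given~$Y\sim P$, one would like to pick~$U_k$ in the level
set~$\{u:Q_k(u)=Y_k\}$ in such a way that~$U_k$ is uniform on~$\mathcal U_k$.
When~$d_k=1$, the level set is a point or an interval, and a uniform draw from
it does the job. This is the distributional transform. In higher dimensions,
the same recipe gives the wrong answer.

\begin{example}[Uniform draws from level sets]\label{ex:rays}
Let~$\psi(u)=\|u\|$ on~$[0,1]^2$. The level sets of~$\nabla\psi(u)=u/\|u\|$
are the segments that join the origin to the top and right sides of the
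square. If a point is drawn uniformly along any such segment, its larger
coordinate has distribution function~$t$ on~$[0,1]$. For a uniform point of
the square, that distribution function is~$t^2$.
\end{example}

The remedy is to replace the point~$Y$ by a small cube that contains it.
Let~$\mathcal A_n$ be the partition of~$\mathbb R^d$ into the
cubes~$n^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Each~$A\in\mathcal A_n$ is a
product~$A_1\times\cdots\times A_K$ of cubes~$A_k\subset\mathbb R^{d_k}$, and
\begin{equation}\label{eq:product}
Q^{-1}(A)=Q_1^{-1}(A_1)\times\cdots\times Q_K^{-1}(A_K).
\end{equation}
This set has volume~$\prod_kP_k(A_k)$, which is positive whenever~$P(A)>0$.

\begin{definition}[Grid vector copulas]
The \emph{grid vector copula} of order~$n$ of~$P$ is the probability
distribution
\begin{equation}\label{eq:grid}
\nu_n:=\sum_{A\in\mathcal A_n:\;P(A)>0}P(A)\;
\mu\big(\,\cdot\mid Q^{-1}(A)\big).
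\end{equation}
\end{definition}

A draw from~$\nu_n$ is obtained as follows.

Step 1. Draw~$Y$ from~$P$, and find the cube~$A\in\mathcal A_n$ that
contains it.

Step 2. Draw~$U$ uniformly from~$Q^{-1}(A)$.

The next result justifies the name and solves~(\ref{eq:main}).

\begin{proposition}[Existence]\label{prop:grid}
For any distribution~$P$ whose marginals have vector
quantiles~$Q_1,\ldots,Q_K$, the following hold.
\begin{enumerate}
\item Each~$\nu_n$ is a vector copula.
\item $Q\#\nu_n\Rightarrow P$ as~$n\to\infty$.
\item A subsequence of~$(\nu_n)$ converges weakly to a vector copula~$\nu$,
and~$Q\#\nu=P$.
\end{enumerate}
\end{proposition}

Part~(1) is the law of total probability: the vector~$U_k$ is drawn uniformly
from a piece~$Q_k^{-1}(A_k)$ of the cube, and each piece is selected with
probability equal to its volume. Part~(2) holds because~$Q(U)$ and~$Y$ lie in
the same small cube. Part~(3) follows from the compactness of~$[0,1]^d$ and
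the continuity of~$Q$ on~$D$.

\section*{Concluding remarks}

The existence of a vector copula for arbitrary marginals comes down to
formula~(\ref{eq:grid}) and one extraction of a subsequence. In that argument,
convexity serves only to make the vector quantiles continuous on their
domains. What is given up, relative to a construction by conditional
distributions, is a formula for the limit. The theorem does not call for one
in general, and for absolutely continuous marginals it is supplied
by~(\ref{eq:inverse}).

\appendix

\section{Convex functions and weak convergence}\label{app:prelim}

\subsection{Convex analysis preliminaries}

Let~$f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex and not identically
infinite. Let~$D_f$ be the set of interior points of~$\{f<\infty\}$ at
which~$f$ is differentiable. The following facts are in \citet{Rockafellar}.

\begin{itemize}
\item[(C1)] The set~$D_f$ is Borel, it contains Lebesgue-almost every interior
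point of~$\{f<\infty\}$, and~$\nabla f$ is continuous on~$D_f$
(Theorem~25.5 and its proof).

\item[(C2)] If~$x\in D_f$, then~$\partial f(x)=\{\nabla f(x)\}$
(Theorem~25.1).

\item[(C3)] If~$x\in D_f$, then~$x\in\partial f^\ast(y)$ if and only
if~$y=\nabla f(x)$. (This is~(C2) together with Theorem~23.5, which applies
because~$f$ is continuous at~$x$.)
\end{itemize}

\subsection{Weak convergence preliminaries}

Let~$\nu_n$ and~$\nu$ denote probability distributions on~$\mathbb R^d$. For
the first two facts, see Lemma~2.2 and Theorem~2.4 of \citet{vdV}.

\begin{itemize}
\item[(W1)] (Portmanteau lemma.) Each of the following is equivalent
to~$\nu_n\Rightarrow\nu$: first, $\int g\,d\nu_n\to\int g\,d\nu$ for all
bounded Lipschitz~$g$; second, $\limsup_n\nu_n(F)\leq\nu(F)$ for all
closed~$F$.

\item[(W2)] (Helly's selection theorem.) Every sequence of probability
distributions on~$[0,1]^d$ has a subsequence that converges weakly to a
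probability distribution on~$[0,1]^d$.

\item[(W3)] (Continuous mapping theorem.) Suppose that~$\nu_n\Rightarrow\nu$,
and that~$\nu$ and all the~$\nu_n$ give probability one to a Borel set~$S$.
If~$g:S\to\mathbb R^m$ is continuous, then~$g\#\nu_n\Rightarrow g\#\nu$.
\end{itemize}

This form of~(W3) is immediate from~(W1). If~$F$ is closed,
then~$g^{-1}(F)=S\cap H$ for a closed set~$H$, and
$\limsup_n\nu_n(S\cap H)=\limsup_n\nu_n(H)\leq\nu(H)=\nu(S\cap H)$.

\section{Proofs of results in the main text}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:grid}}

(1) By~(\ref{eq:product}), the $k$-th marginal
of~$\mu(\,\cdot\mid Q^{-1}(A))$ is~$\mu_k(\,\cdot\mid Q_k^{-1}(A_k))$. Group
the terms of~(\ref{eq:grid}) according to the factor~$A_k$. The weights in a
group add up to~$P_k(A_k)=\mu_k(Q_k^{-1}(A_k))$. Hence the $k$-th marginal
of~$\nu_n$ is
\[
\sum_{A_k:\;P_k(A_k)>0}\mu_k\big(Q_k^{-1}(A_k)\big)\;
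\mu_k\big(\,\cdot\mid Q_k^{-1}(A_k)\big)=\mu_k,
\]
because the sets~$Q_k^{-1}(A_k)$ in the sum are disjoint and have total
volume one.

(2) By~(\ref{eq:grid}), the distributions~$Q\#\nu_n$ and~$P$ give the same
probability to each cube of~$\mathcal A_n$. These cubes have
diameter~$\sqrt d/n$. The integrals of a bounded $L$-Lipschitz function under
the two distributions therefore differ by at most~$L\sqrt d/n$, and~(W1)
applies.

(3) By~(W2), $\nu_n\Rightarrow\nu$ along a subsequence. Projections are
continuous, so~$\nu$ has marginals~$\mu_k$ and is a vector copula. Thus~$\nu$
and all the~$\nu_n$ give probability one to~$D$, on which~$Q$ is continuous
by~(C1). By~(W3), $Q\#\nu_n\Rightarrow Q\#\nu$ along the subsequence.
Comparison with~(2) gives~$Q\#\nu=P$. \qed

\subsection{Proof of the Vector Sklar Theorem}

\emph{Part~(4).} Let~$C$ be any vector copula, let~$U\sim P_C$ take its values
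in~$D$, and put~$Y:=Q(U)$. Then~$Y_k\sim Q_k\#\mu_k=P_k$. By~(C3), we
have~$D_k\cap\partial\psi_k^\ast(A_k)=Q_k^{-1}(A_k)$ for every Borel
set~$A_k$. Since~$P_C(D)=1$, it follows that
\begin{equation}\label{eq:key}
P_C\big(\partial\psi_1^\ast(A_1)\times\cdots\times
\partial\psi_K^\ast(A_K)\big)=\Pr(Y\in A_1\times\cdots\times A_K).
\end{equation}
A distribution is determined by its values on products of Borel sets, so this
proves Part~(4).

\emph{Parts~(1) and~(2).} From now on, let~$P_C$ be the vector copula~$\nu$ of
Proposition~\ref{prop:grid}, so that~$Y=Q(U)\sim P$. The pair~$(Y,U)$ is then
as required in Part~(1), and~(\ref{eq:key}) is Part~(2).

\emph{Part~(3).} The function~$\psi_k$ lies above a tangent plane and is
infinite outside a bounded set, so the convex function~$\psi_k^\ast$ is finite
everywhere. Let~$E_k$ be the set where~$\psi_k^\ast$ is differentiable.
By~(C1) and absolute continuity,~$P_k(E_k)=1$. For~$u\in D_k$
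and~$y\in E_k$, (C3) applied to~$\psi_k$ and~(C2) applied to~$\psi_k^\ast$
give
\[
y=\nabla\psi_k(u)\iff u\in\partial\psi_k^\ast(y)
\iff u=\nabla\psi_k^\ast(y).
\]
Hence~$U_k=\nabla\psi_k^\ast(Y_k)$ almost surely,
and~$E_k\cap\nabla\psi_k(B_k)$ is the Borel
set~$\{y\in E_k:\nabla\psi_k^\ast(y)\in B_k\cap D_k\}$. Therefore
\begin{align*}
P\big(\nabla\psi_1(B_1)\times\cdots\times\nabla\psi_K(B_K)\big)
&=\Pr\big(U_k\in B_k\cap D_k\text{ for all }k\leq K\big)\\
&=P_C(B_1\times\cdots\times B_K).
\end{align*}
This is~(\ref{eq:inverse}). It prescribes~$P_C$ on all products of Borel sets,
so no other vector copula satisfies it. \qed

\begin{thebibliography}{99}

\bibitem[Benth et~al.(2022)]{BDS}
F.~E. Benth, G.~Di~Nunno, and D.~Schroers.
A topological proof of Sklar's theorem in arbitrary dimensions.
\emph{Dependence Modeling}, 10, 2022. arXiv:2101.08598.

\bibitem[Berkes and Philipp(1979)]{BP}
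I.~Berkes and W.~Philipp.
Approximation theorems for independent and weakly dependent random vectors.
\emph{Annals of Probability}, 7:29--54, 1979.

\bibitem[Carley and Taylor(2002)]{CT}
H.~Carley and M.~D. Taylor.
A new proof of Sklar's theorem.
In \emph{Distributions with Given Marginals and Statistical Modelling},
pages 29--34. Kluwer, Dordrecht, 2002.

\bibitem[Carlier et~al.(2017)]{CDPS}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer.
Convergence of entropic schemes for optimal transport and gradient flows.
\emph{SIAM Journal on Mathematical Analysis}, 49:1385--1418, 2017.
arXiv:1512.02783.

\bibitem[Chernozhukov et~al.(2017)]{CGHH}
V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry.
Monge--Kantorovich depth, quantiles, ranks and signs.
\emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem[Durante et~al.(2012)]{DFS12}
F.~Durante, J.~Fern\'andez-S\'anchez, and C.~Sempi.
Sklar's theorem obtained via regularization techniques.
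\emph{Nonlinear Analysis}, 75:769--774, 2012.

\bibitem[Durante et~al.(2013)]{DFS13}
F.~Durante, J.~Fern\'andez-S\'anchez, and C.~Sempi.
A topological proof of Sklar's theorem.
\emph{Applied Mathematics Letters}, 26:945--948, 2013.

\bibitem[Fan and Henry(2023)]{FH}
Y.~Fan and M.~Henry.
Vector copulas.
\emph{Journal of Econometrics}, 234:128--150, 2023. arXiv:2009.06558.

\bibitem[Faugeras(2013)]{Faugeras}
O.~Faugeras.
Sklar's theorem derived using probabilistic continuation and two consistency
results.
\emph{Journal of Multivariate Analysis}, 122:271--277, 2013.

\bibitem[Kellerer(1964)]{Kellerer}
H.~G. Kellerer.
Verteilungsfunktionen mit gegebenen Marginalverteilungen.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
3:247--270, 1964.

\bibitem[McCann(1995)]{McCann}
R.~J. McCann.
Existence and uniqueness of monotone measure-preserving maps.
\emph{Duke Mathematical Journal}, 80:309--323, 1995.

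\bibitem[Mikusi\'nski and Taylor(2010)]{MT}
P.~Mikusi\'nski and M.~D. Taylor.
Some approximations of $n$-copulas.
\emph{Metrika}, 72:385--414, 2010.

\bibitem[Moore and Spruill(1975)]{MS}
D.~S. Moore and M.~C. Spruill.
Unified large-sample theory of general chi-squared statistics for tests of fit.
\emph{Annals of Statistics}, 3:599--616, 1975.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[R\"uschendorf(2009)]{Rusch}
L.~R\"uschendorf.
On the distributional transform, Sklar's theorem, and the empirical copula
process.
\emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem[Sklar(1959)]{Sklar}
A.~Sklar.
Fonctions de r\'epartition \`a $n$ dimensions et leurs marges.
\emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris},
8:229--231, 1959.

\bibitem[Sun et~al.(2026)]{Sun}
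L.-H. Sun, P.-C. Huang, P.-C. Chen, and C.-Y. Chiu.
Vector copula-based Markov models. arXiv:2610.25129, 2026.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Vorob'ev(1962)]{Vorobev}
N.~N. Vorob'ev.
Consistent families of measures and their extensions.
\emph{Theory of Probability and Its Applications}, 7:147--163, 1962.

\end{thebibliography}

\end{document}
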